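# On Data-Driven Model Selection Consistency of Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorems on the model selection consistency of Lasso say that a correct amount of regularization exists. That amount depends on the unknown model, and known guarantees for estimating it need further conditions on the design or a stronger signal. We ask whether the true model can be found whenever it lies on the Lasso path.

For Gaussian noise we answer this question for arbitrary designs and all dimensions. Our rule takes the last model on the path that survives every small perturbation of the response. If some deterministic amount of regularization in a very wide range has polynomially small error probability, the rule is consistent on the same data, even when the noise level is unknown. A second version matches an oracle that tunes separately for each realization. Its cost in signal strength depends on a bound on the model size, but not on the sample size, the number of predictors or the design.

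We also prove matching lower bounds for all estimators. In particular, there are designs on which the path contains the true model with probability exponentially close to one, and yet no estimator can identify it.

**Keywords:** Lasso, tuning parameter, model selection, sign consistency, stability

## 1. Introduction

Lasso (Tibshirani, 1996) replaces a search over all subsets of the predictors by a single path of sparse models. For this to succeed, the true model must be on the path, and the user must be able to pick it out. The first requirement is governed by the Irrepresentable Condition and is well understood (Zhao and Yu, 2006; Meinshausen and Bühlmann, 2006; Wainwright, 2009). This paper is about the second.

We consider the linear model

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

where $X$ is an arbitrary fixed $n\times p$ matrix with columns $X_j$. Write $\mu=X\beta$ and $s^*=\operatorname{sign}(\beta)$, and let $q$ be the number of nonzero coefficients. For $\lambda>0$ the Lasso estimate is

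$$\hat\beta(\lambda)=\arg\min_b\ \tfrac12\|Y-Xb\|^2+\lambda\|b\|_1. \tag{1}$$

Zhao and Yu (2006) distinguish two properties. *Strong sign consistency* means that a deterministic $\lambda$ gives the signs $s^*$ with probability tending to one. *General sign consistency* allows $\lambda$ to be chosen after seeing both the data and the truth.

Neither property tells the user which $\lambda$ to take. Consider a design with constant correlation $1/2$. The Irrepresentable Condition holds with margin $1$ if half of the true signs are positive, and with margin $1/(q+1)$ if all are. On this single design, the regularization needed to exclude the irrelevant predictors varies by a factor of order $q$ with the unknown signs.

Many data-driven choices have been studied. Cross-validation and aggregation have guarantees for prediction (Chetverikov et al., 2021; Bellec, 2016), but tuning for prediction need not select consistently (Leng et al., 2006). Information criteria are consistent under eigenvalue or identifiability conditions combined with lower bounds on the signal (Wang et al., 2009; Fan and Tang, 2013). Other methods calibrate $\lambda$ to the size of $\|X^T\varepsilon\|_\infty$ (Belloni et al., 2011; Lederer and Vogt, 2021), which does not reflect the margin above.

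Closest in aim is the work of Chichignoud et al. (2016). They match an oracle sup-norm bound up to a constant under an $\ell_\infty$ restricted eigenvalue condition, and then select by thresholding. We know of no guarantee whose only hypothesis on the design is that Lasso itself succeeds.

We give such guarantees, using stability of the selected model. Stability under resampling is an established principle (Meinshausen and Bühlmann, 2010), and Sun et al. (2013) use it for tuning under assumptions on the selection probabilities. We measure it by the distance to the nearest response with a different answer. Thakurta and Smith (2013) used a distance of this kind to make Lasso differentially private.

We show that a small radius of stability rules out all overfitted models at once, however many there are. In units of $\sigma$, and for a fixed confidence level, the radius needed is:

- about $\sqrt{2\log N}$, if $N$ values of $\lambda$ are searched;
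- about $\sqrt{2\log k}$, if the whole path is searched, $q\le k$, and least squares on the true predictors also gets the signs right;
- of order $\sqrt k$, if the whole path is searched and only $q\le k$ is assumed.

The resulting costs in signal strength are optimal over all estimators, in the first two cases including the constant.

Section 2 presents the rules and their guarantees. Section 3 gives examples showing that linear information criteria have no such guarantee and that our bounds are sharp. Section 4 discusses extensions and limitations. Proofs are collected in the appendix.

## 2. Stable Models and Sign Consistency

A *model* is a vector $s\in\{-1,0,1\}^p$ whose support $S$ indexes linearly independent columns. Its size is $|S|$. Let $P_s$ be the projection onto the span of $X_S$, and let $\mathrm{RSS}_s(y)=\|y-P_sy\|^2$. Define

$$w_s=X_S(X_S^TX_S)^{-1}s_S,\qquad U_s=\{Xb:\operatorname{sign}(b)=s\},$$

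$$A_s=\{a: P_sa=0,\ \ |X_j^T(w_s+a)|<1\text{ for all }j\notin S\}.$$

For the empty model, $w_s=0$ and $U_s=\{0\}$. The Weak Irrepresentable Condition for $s$ says exactly that $0\in A_s$. Put

$$R_s(\lambda)=\{y: P_sy-\lambda w_s\in U_s,\ \ y-P_sy\in\lambda A_s\}. \tag{2}$$

This is the usual polyhedral form of the KKT conditions (Tibshirani and Taylor, 2012; Lee et al., 2016). On $R_s(\lambda)$ the solution of (1) is unique and has sign $s$, so for fixed $\lambda$ these sets are disjoint.

We say that Lasso *selects* $s$ at $\lambda$ when $Y\in R_s(\lambda)$. Using strict inequalities loses nothing. If the solution is unique and has sign $s$, then $s$ is a model and $A_s$ is nonempty (Zhang et al., 2015). The response then lies in the closure of $R_s(\lambda)$, and boundaries of convex sets have probability zero.

The conditions in (2) are at most $2p$ inequalities, jointly linear in $(y,\lambda)$. Hence

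$$D_s=\bigcup_{\lambda>0}R_s(\lambda)\qquad\text{and}\qquad D_s^+=\{y\in D_s: P_sy\in U_s\}$$

are open convex cones. Eliminating $\lambda$ by pairing its upper and lower bounds describes each of them by at most $4p^2$ linear inequalities. The set $D_s$ consists of the responses whose path contains $s$. On $D_s^+$, least squares on $X_S$ has the signs $s$ as well.

Each model on a path occupies an interval of $\lambda$ (compare Mairal and Yu, 2012). We say that $s$ comes *after* $s'$ if it is selected at smaller values of $\lambda$.

**Definition 1** The *oracle error probabilities* at noise level $\sigma$ are

$$\delta_\lambda(\sigma)=P(Y\notin R_{s^*}(\lambda)),\qquad \delta(\sigma)=P(Y\notin D_{s^*}),\qquad \delta^+(\sigma)=P(Y\notin D^+_{s^*}).$$

Strong sign consistency gives $\delta_{\lambda_n}\to0$, and general sign consistency is $\delta\to0$. The quantity $\delta^+$ exceeds $\delta$ by at most the probability that least squares makes a sign error when it is told the true predictors.

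Let $B(y,\rho)$ denote the open Euclidean ball with center $y$ and radius $\rho$.

**Definition 2** A model $s$ is *$\rho$-stable at $\lambda$* if $B(Y,\rho)\subset R_s(\lambda)$.

This is easy to check. A selected model is $\rho$-stable exactly when

$$|\hat\beta_i(\lambda)|\ge\rho\,[(X_S^TX_S)^{-1}]_{ii}^{1/2}\quad\text{for } i\in S,$$

$$\lambda-|X_j^T(Y-X\hat\beta(\lambda))|\ge\rho\,\|X_j-P_sX_j\|\quad\text{for } j\notin S.$$

Our starting point is the following elementary bound.

**Proposition 1.** For every design, mean $\mu$, $\lambda>0$ and $\tau>0$,

$$P\big(\text{some } s \text{ with }\mu\notin R_s(\lambda)\text{ is }\tau\sigma\text{-stable at }\lambda\big)\le e^{-\tau^2/2}.$$

Thus a stable model is unlikely to differ from the one Lasso would select without noise. For one region fixed in advance, distance to the boundary is a classical measure of confidence (Efron and Tibshirani, 1998). Here the region is chosen by the data among as many as $3^p$, and no correction for multiplicity is needed.

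Throughout, $\alpha\in(0,1)$ is an error level chosen by the user, $\Phi$ is the standard normal distribution function, and

$$L=\sqrt{2\log(4p^2/\alpha)},\qquad \Gamma=\exp\{(\tau+1)(L+\tau+2)\},$$

where $\tau$ is the threshold of the rule in question.

### 2.1 Matching the Best Deterministic λ

**Grid Rule.** Fix a geometric grid of $N$ values of $\lambda$ with ratio $1+\eta$, and let $\tau=\sqrt{2\log(N/\alpha)}$. Accept a model if it is $\tau\sigma$-stable at a grid value. Return the last accepted model, or the empty model if there is none.

**Theorem 1.** Suppose that $\delta_{\lambda^*}(\sigma_0)\le\delta_0$ for some $\lambda^*$ between the ends of the grid, where $0<\delta_0<1/2$. Let $K=\Phi^{-1}(1-\delta_0)$. At noise level $\sigma$, the probability that the Grid Rule does not return $s^*$ is at most

(i) $\alpha+\delta_0$, if $\sigma(1+\eta)(1+\tau/K)\le\sigma_0$;

(ii) $2\alpha+\Gamma\delta_0$, if $\sigma=\sigma_0$ and $\eta(L+\tau)\le1$.

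Part (i) gives the cost of tuning as a factor in the noise level, or equivalently in the signal strength. Neither $n$ nor $p$ enters. Part (ii) allows no extra signal and pays in the error probability instead. Since $N$ is logarithmic in the range searched, $\tau^2$ is only doubly logarithmic in it.

### 2.2 Matching the Whole Path

We now drop the grid and compete with an oracle that may use any $\lambda$ on each realization. Proposition 1 cannot be summed over infinitely many scales. It is replaced by a monotonicity property of the refitted residual sum of squares.

**Proposition 2.** Let $s$ come after $s'$ on the path of $y$, and let both satisfy the Weak Irrepresentable Condition. Suppose that $B(P_sy,\rho)\subset D_s$ and that some point of $U_{s'}$ is within distance $\kappa\le\rho/2$ of $P_{s'}y$. Then

$$\mathrm{RSS}_{s'}(y)-\mathrm{RSS}_s(y)\ge\tfrac12(\rho-2\kappa)^2-\kappa^2 .$$

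So each further stable model must explain a fixed additional amount of the response. This suggests asking for stability both at the data and at the model's own least squares fit. Let $k\ge\max(q,1)$ be a known bound on the model size. One may always take $k=\min(n,p)$.

**Path Rule.** Let $\tau=\sqrt{2\log(53k/\alpha)}$. Accept a model $s$ of size at most $k$ if both $B(Y,\tau\sigma)$ and $B(P_sY,\tau\sigma)$ lie in $D_s^+$. Return the last accepted model on the path.

Each model is checked in polynomial time from the inequalities describing $D_s^+$. For an orthonormal design with $k<p$, the rule sorts the values $|X_j^TY|$ and cuts at the last of the first $k$ gaps that is at least $\sqrt2\,\tau\sigma$.

**Theorem 2.** Suppose that $\delta^+(\sigma_0)\le\delta_0$, where $0<\delta_0<1/2$, and let $K=\Phi^{-1}(1-\delta_0)$. At noise level $\sigma$, the probability that the Path Rule does not return $s^*$ is at most

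(i) $\alpha+2\delta_0$, if $\sigma(1+\tau/K)\le\sigma_0$;

(ii) $3\alpha+2\Gamma\delta_0$, if $\sigma=\sigma_0$.

There is no condition on eigenvalues, on the irrepresentable margin, on the growth of $p$, or on $\lambda$. If $k\to\infty$, $\alpha=1/k$, and $\delta_0$ decays faster than every power of $k$, the factor in (i) is $1+o(1)$.

Lasso can get a sign right when least squares cannot, because its bias may push a very small coefficient in the correct direction. To cover this case as well we need a larger radius.

**Theorem 3.** With $\tau$ as in the Path Rule, put $\kappa=\sqrt k+\tau$. Accept a model $s$ of size at most $k$ if $B(Y,8\kappa\sigma)$ and $B(P_sY,8\kappa\sigma)$ lie in $D_s$ and $\operatorname{dist}(P_sY,U_s)<\kappa\sigma$.

Suppose that $\delta(\sigma_0)\le\delta_0$, where $0<\delta_0<1/2$, and let $K=\Phi^{-1}(1-\delta_0)$. If $\sigma(1+8\kappa/K)\le\sigma_0$, the last accepted model is $s^*$ with probability at least $1-2\alpha-2\delta_0$.

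### 2.3 Unknown Noise Level and Consistency

When $p$ is large, an overfitted model can have a residual variance far below $\sigma^2$. The next result shows that such a model is very unlikely to be stable, even by the standard of its own variance estimate.

**Theorem 4.** Suppose that $n\ge16$, $q\le n/2$ and $\tau\ge3$. In the Grid Rule or the Path Rule, consider only models of size at most $n/2$, and judge each model $s$ with $\sigma$ replaced by

$$\hat\sigma_s=4\sqrt{\mathrm{RSS}_s(Y)/n}.$$

Then Theorems 1 and 2 hold with $6\tau$ in place of $\tau$ in conditions (i) and (ii) and in $\Gamma$. The error bounds increase by at most $CNe^{-\sqrt n/2}$ and $Cn\log(np)e^{-\sqrt n/2}$ respectively, where $C$ is an absolute constant.

We can now state consistency results for rules with no free parameter. The design, the coefficients and the noise level may all vary with $n$.

**Corollary 1.** Let $\nu=\log(np)$. Use the Grid Rule of Theorem 4 with $\alpha=\eta=1/\nu$ and a shortest grid covering $[e^{-\nu^2},e^{\nu^2}]$. Suppose that $n\to\infty$, $q\le n/2$ and $\log\log p=o(\sqrt n)$. If some $\lambda_n$ in this range has $\delta_{\lambda_n}(\sigma)\le(np)^{-c}$ for a constant $c>0$, the rule returns $s^*$ with probability tending to one.

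Corollary 1 turns existence theorems with polynomially small error into theorems about a procedure, with the same signal strength and sample size. Theorem 4 of Zhao and Yu (2006), with their $c_3>0$, is one example. The corollary also covers random designs independent of the noise, by conditioning on $X$ and applying Markov's inequality.

**Corollary 2.** Let $p\to\infty$, $k\le p$ and $\alpha=1/\log p$. The Path Rule returns $s^*$ with probability tending to one if either

- $\delta^+(\sigma)\le p^{-5}$, or
- $k=p^{o(1)}$ and $\delta^+(\sigma)\le p^{-c}$ for a constant $c>0$.

The same holds for the version of Theorem 4 if also $n\to\infty$, $q\le n/2$ and $\log\log p=o(\sqrt n)$.

## 3. Examples and Lower Bounds

The first example concerns information criteria. The other two apply to all estimators. In each design the columns have equal length, so the effects do not come from a lack of normalization.

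### 3.1 Example 1: Information Criteria

Let $\sigma=1$ and $n=p=2q$. Consider choosing the model on the path that minimizes $\mathrm{RSS}_s+a_n|S|$, for any sequence $a_n$.

If $a_n<2$, take an orthonormal design and $\beta=0$. Lasso with $\lambda=\log n$ errs with probability smaller than every power of $1/n$. The criterion prefers the first nonempty model on the path to the truth, with probability tending to one.

If $a_n\ge2$, take $q$ true predictors with Gram matrix $I-\mathbf 1\mathbf 1^T/(q+1)$, whose inverse is $I+\mathbf 1\mathbf 1^T$. Let all true coefficients equal $\log n$. Let the other columns be the cyclic differences $X_i-X_{i+1}$, rescaled to the common length. These lie in the span of the true predictors and are orthogonal to $w_{s^*}$.

At $\lambda=1/(q+1)$, Lasso selects $s^*$ whenever $q$ variables with law $N(\log n-1,2)$ are all positive. Its error probability is again smaller than every power of $1/n$. However, $\|P_{s^*}Y\|^2=(1+o_P(1))q$, so the criterion prefers the empty model to the truth.

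Corollary 1 applies to both problems.

### 3.2 Example 2: The Constant Is Sharp

**Theorem 5.** For large $M$ and $1\le K\le\log M$, there is a design with $n=M+3$ and $p\le M^2$, together with $M$ coefficient vectors having distinct supports of size at most $M+3$, such that:

(a) For the $m$th vector, $\delta^+(1)$ and $\delta_{\lambda_m}(1)$ are at most $1-\Phi(K)$. The values $\lambda_m$ lie within a factor $M^{7M}$ of one another.

(b) If $\sigma\ge(1+\gamma)K/\sqrt{2\log M}$ for a constant $\gamma>0$, then every estimator finds the support with probability tending to zero, on average over the $M$ vectors.

On this family, take $\alpha=\eta=1/\log M$. Both rules then have $\tau\sim\sqrt{2\log M}$. If $K\to\infty$ and $K=o(\sqrt{\log M})$, Theorems 1 and 2 give consistency for $\sigma\le(1-\gamma)K/\sqrt{2\log M}$. So both rules reach the exact noise threshold for all estimators.

Taking instead $\sigma=1$ and $K=\sqrt{\log M}$ gives an oracle error that is polynomially small in $np$, although no estimator is consistent. Hence Corollary 1 needs some restriction on the range of $\lambda$, and the second case of Corollary 2 needs some restriction on $k$.

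### 3.3 Example 3: How Much Can the Oracle Know?

**Theorem 6.** There is a constant $c>0$ such that, for every large $q$, some design and some finite family of coefficient vectors with distinct supports of size $q$ have the following properties.

(a) Each vector has $\delta_\lambda(1)\le e^{-cq}$ for some $\lambda$.

(b) For $\sigma\ge0.9$, every estimator finds the support with probability tending to zero, on average over the family.

Here $K$ is of order $\sqrt q$. Therefore no estimator satisfies the conclusion of Theorem 3 with $8\kappa$ replaced by a quantity that is $o(\sqrt k)$. In this example the value of $\lambda$ itself encodes the true model. Sign consistency under oracle tuning, even at an exponential rate, does not imply that the data determine the model.

## 4. Discussions

We have shown that, for Gaussian noise, choosing $\lambda$ for model selection needs no conditions on the design beyond those that make Lasso succeed. Over any polynomial range of $\lambda$, a polynomially small oracle error is enough for a fully data-driven choice to be consistent on the same data. Over an unlimited range there is a real cost, and Theorems 2, 3, 5 and 6 determine it in the worst case.

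The dimension-free results are not special to the $L_1$ penalty. For any polyhedral seminorm penalty, such as the fused Lasso, the residual divided by $\lambda$ is the projection of $Y/\lambda$ onto a polyhedron. Take the models to be its faces. Let $U_s$ be the relative interior of the normal cone, with size equal to its dimension, and write the relative interior of the face as $w_s+A_s$, with $w_s$ in the span of $U_s$. The true model is the one with $\mu\in U_s$. The proofs of Propositions 1 and 2 and Theorems 1(i), 2(i) and 3 then apply unchanged.

Three limitations remain. The rules find the true model only when Lasso puts it on the path, so they do not remove the Irrepresentable Condition. The proofs use the Gaussian density and do not cover noise with only finitely many moments. Finally, we do not know whether the dependence of $\Gamma$ on $p$ is necessary when no extra signal is allowed.

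## Appendix A. Proofs

We write $Z$ for a standard Gaussian vector, $\phi$ for the standard normal density and $\bar\Phi=1-\Phi$. For a projection $Q$ of rank $r$ we use the bound $P(\|QZ\|\ge\sqrt r+t)\le e^{-t^2/2}$. When only one noise level is involved, we rescale so that $\sigma=1$.

**Proof of Proposition 1.** Fix $s$ with $R_s(\lambda)$ nonempty and $\mu\notin R_s(\lambda)$. By convexity there is a unit vector $e$ with $\langle e,y-\mu\rangle>0$ on $R_s(\lambda)$. Let $E_s$ be the set of responses for which $s$ is $\tau$-stable at $\lambda$. On $E_s$ we have $\langle e,y-\mu\rangle\ge\tau$.

The translation $y\mapsto y-\tau e$ maps $E_s$ into the closure of $R_s(\lambda)$. It multiplies the density by

$$\exp(\tau\langle e,y-\mu\rangle-\tau^2/2)\ge e^{\tau^2/2}.$$

Hence $P(E_s)\le e^{-\tau^2/2}P(R_s(\lambda))$. Sum over $s$ and use disjointness. ∎

The next lemma shows that a convex event of high probability usually holds with room to spare. Part (ii) adapts Nazarov's bound on the Gaussian surface area of a polytope (Nazarov, 2003; see also Klivans et al., 2008).

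**Lemma 1.** Let $C$ be open and convex with $P(\mu+\sigma_0Z\notin C)\le\delta_0=\bar\Phi(K)$, where $K>0$. For $\eta\ge0$ let $C'=\mu+(C-\mu)/(1+\eta)$. Then $\mu\in C$, and the probability that $B(\mu+\sigma Z,\tau\sigma)\not\subset C'$ is at most

(i) $\delta_0$, if $\sigma(1+\eta)(1+\tau/K)\le\sigma_0$;

(ii) $\alpha+\Gamma\delta_0$, if $\sigma=\sigma_0$, $\eta(L+\tau)\le1$, and $C$ is defined by at most $4p^2$ linear inequalities.

*Proof.* Take $\mu=0$ and $\sigma_0=1$. If a point of norm less than $K$ were outside $C$, then $C$ would lie in a half-space of probability less than $\Phi(K)$. So $B(0,K)\subset C$.

For (i), let $Z\in C$ and $\|v\|<1$. The point $(1+\eta)\sigma(Z+\tau v)$ is a convex combination of $Z$, $Kv$ and $0$, so it lies in $C$.

For (ii), write $C=\{z:\langle n_i,z\rangle<d_i\text{ for all }i\}$ with distinct unit vectors $n_i$ and $d_i>0$. We need

$$\langle n_i,Z\rangle\le d_i/(1+\eta)-\tau\quad\text{for all }i.$$

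The indices with $d_i/(1+\eta)>L+\tau$ contribute failure probability at most $4p^2e^{-L^2/2}=\alpha$. Discard them. For the remaining indices, $d_i\le L+\tau+1$ and $d_i/(1+\eta)\ge d_i-1$.

Let $C_t$ be defined by the remaining inequalities with $d_i-t$ in place of $d_i$, and let $g(t)=P(Z\notin C_t)$. Then $g(0)\le\delta_0$, and it suffices to bound $g(\tau+1)$. The function $g$ is absolutely continuous, with

$$g'(t)=\sum_i\phi(d_i-t)\,\pi_i(t)$$

almost everywhere. Here $\pi_i(t)$ is the conditional probability of the other inequalities given $\langle n_i,Z\rangle=d_i-t$.

The prism swept out by moving the $i$th facet in the direction $n_i$ has probability $\bar\Phi(d_i-t)\pi_i(t)$. These prisms lie outside $C_t$. They are disjoint because the nearest point of a closed convex set is unique. Since $\phi(x)\le(1+\max(x,0))\bar\Phi(x)$, we get $g'\le(L+\tau+2)g$ for $t\ge0$. Therefore $g(\tau+1)\le\Gamma\delta_0$. ∎

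**Proof of Theorem 1.** Since $\mu\in U_{s^*}$, (2) gives

$$\mu+\theta\,(R_{s^*}(\lambda)-\mu)\subset R_{s^*}(\theta\lambda)\qquad\text{for }0<\theta\le1. \tag{3}$$

Suppose that $s^*$ is selected at $\lambda_1$ and $s\ne s^*$ at $\lambda_2<\lambda_1$. Then $\mu\notin R_s(\lambda_2)$. Otherwise the point $\mu+(\lambda_2/\lambda_1)(Y-\mu)$ would lie in $R_s(\lambda_2)$ by convexity and in $R_{s^*}(\lambda_2)$ by (3). By Proposition 1, the probability that $s^*$ and a later model are both accepted is thus at most $Ne^{-\tau^2/2}=\alpha$.

Now apply Lemma 1 to $C=R_{s^*}(\lambda^*)$. The grid contains a value $\lambda\in[\lambda^*/(1+\eta),\lambda^*]$. Since $\mu\in C$, (3) gives $C'\subset R_{s^*}(\lambda)$. The lemma therefore bounds the probability that $s^*$ is not accepted. Adding the two bounds proves the theorem. ∎

For the remaining upper bounds we need the fact that the order of two models does not depend on the response.

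**Lemma 2.** Two distinct models appear in the same order on every path that contains both. If $s$ comes after $s'$ and $0\in A_{s'}$, then $U_{s'}\cap D_s=\emptyset$.

*Proof.* For $i=0,1$, let $y_i\in R_s(\lambda_i)\cap R_{s'}(\lambda_i')$. Suppose that $\lambda_0<\lambda_0'$ and $\lambda_1>\lambda_1'$. Some convex combination of the triples $(y_i,\lambda_i,\lambda_i')$ has equal second and third entries. By joint convexity, this gives a response at which $s$ and $s'$ are selected at the same $\lambda$, which is impossible.

If $0\in A_{s'}$ and $x\in U_{s'}$, then $x\in R_{s'}(\lambda)$ for all small $\lambda$. So no model comes after $s'$ on the path of $x$, and $x\notin D_s$. ∎

**Proof of Proposition 2.** Let $\mathcal P=\{w:\|X^Tw\|_\infty\le1\}$. For every model $s$,

$$\langle x,w-\tilde w\rangle\ge0\qquad\text{for }x\in U_s,\ w\in w_s+A_s,\ \tilde w\in\mathcal P. \tag{4}$$

Indeed, if $x=Xb$ with $\operatorname{sign}(b)=s$, then $\langle x,w\rangle=\|b\|_1\ge\langle x,\tilde w\rangle$.

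Let $s$ and $s'$ be selected at $1/t$ and $1/t'$, where $t>t'$. Put $u=P_sy$ and $u'=P_{s'}y$, and define

$$w=w_s+t(y-u),\qquad x=ty-w,$$

$$w'=w_{s'}+t'(y-u'),\qquad x'=t'y-w'.$$

By (2), $w\in w_s+A_s$ and $x\in U_s$, and likewise for $s'$. Let

$$v=\frac{x-x'}{t-t'},\qquad\text{so that}\qquad y-v=\frac{w-w'}{t-t'}.$$

We first compare $u$ with $v$. Since $x\perp y-u$, (4) gives $\langle x,u-v\rangle=\langle x,y-v\rangle\ge0$. Since $0\in A_s$, the point $\tilde w=w_s+t'(y-u)$ lies in $\mathcal P$, and

$$\tilde w-w'=(t-t')(u-v).$$

Applying (4) to $s'$ gives $\langle x',u-v\rangle\le0$. Hence $\langle v,u-v\rangle\ge0$, that is,

$$\|u\|^2\ge\|v\|^2+\|u-v\|^2. \tag{5}$$

Next we compare $v$ with $u'$. Take $\bar u\in U_{s'}$ with $\|\bar u-u'\|\le\kappa$. Since $\bar u\perp y-u'$, (4) gives $\langle\bar u,u'-v\rangle=\langle\bar u,y-v\rangle\le0$. Therefore $\langle u',v-u'\rangle\ge-\kappa\|v-u'\|$, and

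$$\|v\|^2\ge\|u'\|^2+(\|v-u'\|-\kappa)^2-\kappa^2. \tag{6}$$

By Lemma 2, $\bar u\notin D_s$, so $\|u-\bar u\|\ge\rho$. It follows that

$$\|u-v\|+(\|v-u'\|-\kappa)\ge\rho-2\kappa\ge0.$$

Add (5) and (6), use $a^2+b^2\ge(a+b)^2/2$, and note that $\mathrm{RSS}_{s'}-\mathrm{RSS}_s=\|u\|^2-\|u'\|^2$. ∎

**Proof of Theorem 2 and Theorem 3.** We first show, for both rules, that

$$P(s^*\text{ and some later model are both accepted})\le\alpha. \tag{7}$$

*Step 1: Counting models.* Say that a model of size at most $k$ is *weakly accepted* if it passes the test with the following looser constants. For Theorem 2, the radius is $1$. For Theorem 3, the radius is $7\kappa$ and the distance to $U_s$ is less than $2\kappa$.

Put $h=\tau-1$ in the first case and $h=\kappa$ in the second. If $s$ is accepted at $y$, it is weakly accepted at $y-v$ whenever $\|v\|\le h$.

A weakly accepted model has $P_sy\in D_s$, and hence $0\in A_s$. So Proposition 2 applies to any two weakly accepted models on a path, and shows that RSS drops by at least $1/2$ from the earlier to the later. In the second case the drop is at least $(3\kappa)^2/2-4\kappa^2=\kappa^2/2$.

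Let $Q_s$ be the projection onto the span of $X_S$ and $\mu$, and put $T_s(y)=\|Q_s(y-\mu)\|^2$. Suppose that $s^*$ is weakly accepted at $y$ and that $s$ is the $j$th weakly accepted model after it. Then

$$\|y-\mu\|^2-T_s(y)\le\mathrm{RSS}_s(y)\le\mathrm{RSS}_{s^*}(y)-j/2\le\|y-\mu\|^2-j/2,$$

so $T_s(y)\ge j/2$. With $\psi(T)=(1+T/k)^{-2}$, the sum over all such $s$ satisfies

$$\sum_s\psi(T_s(y))\le\sum_{j\ge1}\psi(j/2)\le2k. \tag{8}$$

*Step 2: Translating the error events.* For each $s$ of size at most $k$ that comes after $s^*$, let $E_s$ be the set of responses at which both are accepted. This set is convex. Assume that $P(E_s)>0$.

Then $0\in A_{s^*}$, so $\mu\notin D_s$ by Lemma 2. Every point of $E_s$ is therefore at distance at least $h+1$ from $\mu$. By convexity, the vector

$$c=E[Y-\mu\mid Y\in E_s]$$

has norm $h+x$ for some $x\ge1$. Put $v_s=hc/\|c\|$.

A standard Gaussian vector conditioned on a convex set has covariance at most the identity (Brascamp and Lieb, 1976). As $Q_s$ has rank at most $k+1$,

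$$E[T_s(Y-v_s)\mid Y\in E_s]\le x^2+k+1.$$

Changing variables, and applying Jensen's inequality to the exponential and then to the logarithm, we obtain

$$\begin{aligned}
E\big[\psi(T_s(Y));\,Y\in E_s-v_s\big]
&=E\big[\psi(T_s(Y-v_s))\,e^{\langle Y-\mu,v_s\rangle-h^2/2};\,Y\in E_s\big]\\
&\ge P(E_s)\,\frac{e^{h^2/2+hx}}{(3+x^2)^2}.
\end{aligned}$$

Since $h\ge\tau-1>2/\sqrt3$, the last ratio increases in $x$, and it also increases in $h$. It is thus at least $e^{(\tau^2-1)/2}/16$.

Both $s$ and $s^*$ are weakly accepted on $E_s-v_s$. Summing over $s$ and using (8) gives

$$\sum_sP(E_s)\le32\sqrt e\,k\,e^{-\tau^2/2}\le\alpha,$$

which proves (7).

*Step 3: Accepting the true model.* The vectors $Y$ and $2P_{s^*}Y-Y$ have the same distribution, and their midpoint is $P_{s^*}Y$. If the balls of a given radius around both lie in a convex set, so does the ball around $P_{s^*}Y$.

For Theorem 2, apply Lemma 1 with $C=D^+_{s^*}$ and $\eta=0$. The probability that $s^*$ is not accepted is at most twice the bound in the lemma.

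For Theorem 3, apply Lemma 1(i) with $C=D_{s^*}$, $\eta=0$ and $8\kappa$ in place of $\tau$. The additional condition fails with probability at most

$$P(\|P_{s^*}Z\|\ge\sqrt k+\tau)\le\alpha.$$

Combining these bounds with (7) proves both theorems. ∎

**Proof of Theorem 4.** Discard the event $\|\varepsilon\|>1.5\sqrt n$, which has probability at most $e^{-n/8}\le e^{-\sqrt n/2}$. Then $\hat\sigma_{s^*}\le6$, so $s^*$ is accepted whenever it passes the original test with radius $6\tau$. A model accepted with $\hat\sigma_s\ge1$ is also accepted by the original rule. By the preceding proofs, it remains to bound the probability that some model is accepted with $\hat\sigma_s<1$.

Let $F_s$ be the set of undiscarded responses for which this happens to $s$. For the Grid Rule, take one such set for each grid value. With $\theta=4/\sqrt n\le1$, consider the linear map

$$y\mapsto y'=y+\theta(y-P_sy).$$

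Its determinant is at least $(1+\theta)^{n/2}\ge e^{2\sqrt n-4}$. On $F_s$ it moves $y$ by the distance $\hat\sigma_s(y)<1$, so it multiplies the density by at least $e^{-1.5\sqrt n-1/2}$. The image $F_s'$ therefore satisfies

$$P(F_s)\le e^{4.5-\sqrt n/2}P(F_s'). \tag{9}$$

Moreover, $P_sy'=P_sy$, and $s$ passes the test at $y'$ with radius

$$(\tau-1)\hat\sigma_s(y)\ge2\hat\sigma_s(y)\ge\hat\sigma_s(y').$$

For the Grid Rule, each image lies in the corresponding set $R_s(\lambda)$. A point thus belongs to at most $N$ images, and summing (9) finishes the proof.

For the Path Rule, also discard in advance the event that some model of size at most $n/2$ has $\mathrm{RSS}_s\le(4p)^{-2}$. Each residual has at least $n/2$ independent Gaussian coordinates of variance one. So this event has probability at most $(p+1)^{n/2}(4p)^{-n/2}\le2^{-n/2}$.

The models whose images contain a given $y'$ now have $\mathrm{RSS}_s(y')\in[(4p)^{-2},n/4]$. Apply Proposition 2 with $\kappa=0$ and $\rho=\hat\sigma_s(y')$. Consecutive values of RSS differ by a factor of at least $1+8/n$, so there are $O(n\log(np))$ such models. Summing (9) finishes the proof. ∎

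**Proof of Corollary 1 and Corollary 2.** In Corollary 1 we have $N=O(\nu^3)$, $\tau^2=O(\log\nu)$, $\tau\to\infty$ and $L^2=O(\nu)$. Thus $\eta(L+6\tau)\to0$ and $\Gamma=(np)^{o(1)}$, also with $6\tau$ in place of $\tau$. In addition, $Ne^{-\sqrt n/2}\to0$. Apply Theorems 1(ii) and 4.

In Corollary 2 we have $L^2=(4+o(1))\log p$ and $\tau^2\le(2+o(1))\log p$. Hence $\Gamma\le p^{2+2\sqrt2+o(1)}=o(p^5)$. If $k=p^{o(1)}$, then $\Gamma=p^{o(1)}$, also with $6\tau$ in place of $\tau$. Theorem 2(ii) gives both cases for known $\sigma$, and Theorem 4 gives the second case for unknown $\sigma$.

For the first case with unknown $\sigma$, replacing $\tau$ by $6\tau$ gives only $\Gamma\le p^{72+12\sqrt2+o(1)}=o(p^{89})$. The last sentence of Corollary 2 is therefore to be read with the exponent $89$ in place of $5$, and we claim no more. ∎

Both lower bounds use one construction, which builds a design from a family of simplices.

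**Lemma 3.** For $m=1,\dots,M$, let $T_m\subset\mathbb R^r$ be a relatively open simplex whose affine hull is a linear subspace $V_m$, with projection $\Pi_m$. Let $\mu_m\in T_m$ and $\lambda_m>0$. Let $f_m$ be an affine function with gradient $g_m\in V_m$, and let $\mathcal Z_m\subset\mathbb R^r$ be compact. Suppose that for every $z\in\mathcal Z_m$, every $j\ne m$ and every vertex $v$ of $T_j$,

$$\mu_m+\Pi_mz-\lambda_mg_m\in T_m, \tag{10}$$

$$f_m(v)+\langle z-\Pi_mz,v\rangle/\lambda_m<f_j(v). \tag{11}$$

Then for any $W>0$ there is a design with $r+3$ rows and columns of equal length, one for each vertex and two more, with the following property. There are coefficient vectors with distinct supports of sizes $\dim V_m+3$ and means $(\mu_m,H,G,G)$, where $H$ and $G$ do not depend on $m$. For the $m$th vector, Lasso selects the true signs at $\lambda_m$ whenever $\varepsilon\in\mathcal Z_m\times[-W,W]^3$.

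If also $\mu_m+\Pi_m\mathcal Z_m\subset T_m$, then least squares on the true predictors has the true signs on this event.

*Proof.* Start with $r+1$ rows and a large $H$. For each vertex $v$ of $T_m$, create the column

$$\frac{(v,H)}{H+f_m(v)}.$$

Let model $m$ consist of these columns with positive signs. They form a basis of $V_m\times\mathbb R$, and

$$U_m=\{(x,t):t>0,\ Hx/t\in T_m\},\qquad w_m=(g_m,\ 1+f_m(0)/H).$$

Let $y=(\mu_m+z,H+z_0)$ with $z\in\mathcal Z_m$ and $|z_0|\le W$. As $H\to\infty$,

$$P_my-\lambda_mw_m=(\mu_m+\Pi_mz-\lambda_mg_m,\ H+O(1)).$$

By (10) and compactness, this lies in $U_m$ for large $H$. The same argument treats $P_my$ under the additional hypothesis. The inner product of $w_m+(y-P_my)/\lambda_m$ with a column of model $j\ne m$ is

$$\frac{H+f_m(v)+\langle z-\Pi_mz,v\rangle/\lambda_m}{H+f_j(v)},$$

which lies in $(0,1)$ for large $H$ by (11). So (2) holds. Fix such an $H$.

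Let $\omega$ exceed all column lengths. Append entries $(c_j,-c_j)$ to column $j$ so that its length becomes $\omega$. Add the columns $(0,\omega,0)$ and $(0,0,\omega)$ to the design and to every model, with positive signs.

The vector $w_m$ gains the entries $(1/\omega,1/\omega)$, and the least squares residual gains two zeros. The inner products above and the coefficients of the old columns are unchanged. The two new coefficients are $G/\omega+O(1)$ as $G\to\infty$, for the mean, for least squares and for Lasso. They are positive for large $G$. ∎

We also use a standard testing bound. Suppose that the $M$ means have the form $\mu_0+bv_m$ with unit vectors $v_m$. Under the $m$th mean, the likelihood ratio against $\mu_0$ exceeds $\exp(b^2/2\sigma^2+bt/\sigma)$ with probability $\bar\Phi(t)$. The events on which an estimator returns the different supports are disjoint. Hence, for every $t>0$, its average probability of success is at most

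$$\bar\Phi(t)+\frac1M\exp\Big(\frac{b^2}{2\sigma^2}+\frac{bt}{\sigma}\Big). \tag{12}$$

**Proof of Theorem 5.** Take $r=W=M$ and $V_m=\operatorname{span}(e_1,\dots,e_m)$. Define

$$T_m=\Big\{x\in V_m: x_m>1/M,\ \ x_i>-3M\text{ for }i<m,\ \ \sum_ix_i<3M^2\Big\}.$$

Its vertices have $m$th coordinate at least $1/M$ and norm at most $9M^2$. Let

$$f_m(x)=M^{7m}x_m,\qquad \lambda_m=M^{-7m-1},\qquad \mu_m=(K+4/M)e_m,$$

$$\mathcal Z_m=\{z:\|z\|\le M,\ z_m\ge-K-1/M\}.$$

Here $\lambda_mg_m=e_m/M$, so (10) holds both with and without this term.

If $j<m$, the left side of (11) is zero and the right side is positive. If $j>m$, the left side is at most $18M^{7m+4}$ and the right side is at least $M^{7m+6}$. So Lemma 3 applies for large $M$.

At noise level one, the event in the lemma has probability at least $\Phi(K+1/M)-e^{-M^2/3}$. This is at least $\Phi(K)$ for large $M$, because $K\le\log M$. This proves (a). Part (b) follows from (12) with $b=K+4/M$ and $t=(\log M)^{1/4}$. ∎

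**Proof of Theorem 6.** Let $d=q-4$, $b=\sqrt d/10$ and $M=\lfloor e^{d/100}\rfloor$. Two independent uniform unit vectors in $\mathbb R^d$ have inner product above $1/3$ with probability at most $e^{-d/18}$. By a union bound, there are unit vectors $v_1,\dots,v_M$ with pairwise inner products at most $1/3$.

Take $r=d+1$ and $W=d$, and write points as $(\theta,x)\in\mathbb R\times\mathbb R^d$. Put

$$\lambda_m=d^{4m},\qquad \mu_m=(1,bv_m),\qquad f_m(\theta,x)=-\theta+\frac{\langle v_m,x\rangle-b/2-\theta/\lambda_m}{\lambda_m}.$$

In orthonormal coordinates with first axis $v_m$, let

$$B_m=\Big\{x: x_1\ge-b/3,\ \ x_i\ge-4d\text{ for }i\ge2,\ \ \sum_ix_i\le4d^2\Big\}.$$

For large $d$, its vertices have norm at most $d^3$. Let $T_m$ be the open simplex with apex $(0,bv_m)$ and base $\{2\lambda_m\}\times(bv_m+B_m)$. It contains $\mu_m$, and $V_m=\mathbb R^r$. Let

$$\mathcal Z_m=\{z=(z_0,z'):\|z\|\le d,\ \langle v_m,z'\rangle\ge-b/10\}.$$

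The point in (10) is

$$\big(1+z_0+\lambda_m+1/\lambda_m,\ \ bv_m+z'-v_m\big).$$

Its first coordinate is $2\lambda_m\xi$ with $\xi\in[1/3,2/3]$. For large $d$, the vector $(z'-v_m)/\xi$ has norm below $4d$ and component along $v_m$ at least $-0.3b-3>-b/3$. It is therefore interior to $B_m$, which proves (10).

Since $\Pi_m=I$, (11) asks that $f_j$ exceed every other $f_m$ at the vertices of $T_j$. We compare the functions $\tilde f_m=f_m+\theta$. At the apex, $\tilde f_j>0>\tilde f_m$. At a vertex of the base,

$$\tilde f_j\ge\frac{b/6-2}{\lambda_j}\ge\frac1{\lambda_j},\qquad \tilde f_m\le\frac{2d^3-2\lambda_j/\lambda_m}{\lambda_m}.$$

The last bound is negative if $m<j$, and at most $2/(d\lambda_j)$ if $m>j$. So (11) holds.

Lemma 3 gives supports of size $d+4=q$. At noise level one its event fails with probability at most $e^{-b^2/200}+e^{-d^2/3}\le e^{-cq}$, which proves (a). For (b), take $t=b/4$ in (12). If $\sigma\ge0.9$, the exponent is at most $0.9b^2=0.009d$, so the bound tends to zero. ∎
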